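# Learning Finite Unions of Tree Patterns with Repeated Variables over Every Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** A term tree is an ordered tree pattern whose variables may be internal and may be repeated. Finite unions of term trees are known to be learnable from queries in polynomial time when there are infinitely many edge labels. The known algorithms rest on a compactness property that fails over every finite alphabet. In this paper, we show that over every finite alphabet, even a unary one, finite unions of term trees with repeated variables are exactly learnable in deterministic polynomial time from restricted superset and equivalence queries. The algorithm outputs a union of minimum size. The same holds for finite unions of erasing or non-erasing string patterns over two or more letters. Moreover, we show that both kinds of query are needed for term trees. In particular, over any alphabet, a single term tree cannot be learned in polynomial time from equivalence, subset and membership queries.

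## 1. Introduction

A collection of tree-structured documents usually comes from several templates, and a template may use the same fragment in several places. Such a collection is naturally described by a finite union of tree patterns with repeated variables. Angluin's exact learning model [4] makes it possible to ask which questions a teacher must answer so that such a description can be found efficiently.

A *term tree* is an ordered tree in which some edges are variables that stand for trees. It is *linear* if no variable is repeated. Let $\mathcal{OTF}_\Lambda$ be the class of finite sets of term trees over an alphabet $\Lambda$ of edge labels, and let $\mu\mathcal{OTF}_\Lambda$ be its linear subclass. For infinite $\Lambda$, Matsumoto et al. [14] learned $\mu\mathcal{OTF}_\Lambda$ from restricted subset and equivalence queries. Matsumoto, Suzuki, Shoudai, Miyahara and Uchida [15] learned $\mathcal{OTF}_\Lambda$, again for infinite $\Lambda$, from superset and restricted equivalence queries. They also proved that membership, subset and restricted equivalence queries are insufficient.

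These results leave two basic questions. The first is whether learning is possible over a finite alphabet. The algorithms use *compactness*: a pattern whose language is covered by a union is an instance of one member of the union. As shown in [15], this is false for every finite $\Lambda$. The obstacle is substantial, since on paths of a fixed length over two labels, unions of linear term trees already express DNF formulas. The second question is whether superset queries are really needed. The lower bound in [15] uses targets that consist of one tree, and these are learned by a single equivalence query with a counterexample.

In this paper, we answer both questions. First, for every finite $\Lambda$, we give a polynomial time algorithm that learns $\mathcal{OTF}_\Lambda$, and also $\mu\mathcal{OTF}_\Lambda$, from restricted superset and equivalence queries. No bound is assumed on the number of patterns, variables or repetitions. All queries belong to the class being learned, and the output has minimum size. Second, we carry the algorithm over to arbitrary finite unions of Angluin's string patterns [2] and of erasing patterns. Finally, we prove two unconditional lower bounds. Together with the algorithm, they determine which combinations of membership, subset, superset and equivalence queries suffice for $\mathcal{OTF}_\Lambda$ over a finite alphabet. **Table 1** summarizes the results.

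**Table 1** Polynomial time exact learning of finite unions.

| Class | $\Lambda$ infinite | $\Lambda$ finite |
|---|---|---|
| $\mu\mathcal{OTF}_\Lambda$ | Restricted subset and equivalence suffice [14] | Restricted superset and equivalence suffice (Theorem 8) |
| $\mathcal{OTF}_\Lambda$ | Superset and restricted equivalence suffice [15]; equivalence, subset and membership do not (Theorem 11) | Learnable if and only if equivalence and (restricted) superset queries are available (Corollary 13) |
| String patterns | Not treated here | Restricted superset and equivalence suffice for two or more letters (Theorem 10) |

Earlier algorithms for unions of patterns rely on a large alphabet or restrict the unions. Arimura et al. [6], [7] treated first-order terms and gapped tree patterns, and Amoth et al. [1] used superset and equivalence queries for unordered forests. Goldman and Kwek [11] treated unions of a constant number of tree patterns or of restricted string patterns. Nessel and Lange [17] studied single erasing patterns. Recently, Mousawi et al. [16] learned shuffle ideals, which are unions of special erasing patterns.

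Two results on DNF formulas are closest to our method. Bshouty et al. [10] learned DNF formulas in randomized polynomial time from subset and superset queries on the larger class of depth-three formulas, using the queries to simulate an NP oracle. The idea of obtaining computational power from the teacher is theirs. Balcázar et al. [8] showed that polynomially many subset and superset queries on DNF formulas suffice if running time is ignored. We need a deterministic time bound, queries inside the class, and an infinite domain, all at once.

This paper is organized as follows. Sections 2 and 3 define term trees and the learning model. Section 4 presents the algorithm and its extension to strings. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

Let $\Lambda$ be a nonempty alphabet of edge labels, and fix $a\in\Lambda$. The letters $x,y,z$, possibly with indices, denote variable labels.

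**Definition 1.** A *term tree* is a finite rooted tree with ordered children in which every edge has either an edge label or a variable label. An edge with a variable label is a *variable*. The *size* $|t|$ is the number of vertices of $t$. A term tree is *linear* if its variables have distinct labels. A term tree without variables is called a *tree*.

We write $\varepsilon$ for the tree with one vertex. The term tree $\alpha(t)$, called a *branch*, consists of a new root joined to the root of $t$ by an edge labeled $\alpha$. The term tree $tt'$ is obtained by merging the roots of $t$ and $t'$, with $t$ on the left. We abbreviate $\alpha(\varepsilon)$ to $\alpha$. Thus $a^j=a\cdots a$ is a root with $j$ leaf children. The *subtree at* a vertex consists of that vertex and its descendants.

**Definition 2.** A *context* $g$ is a tree other than $\varepsilon$ with a distinguished leaf $\square$. We write $g(T)$ for the result of identifying $\square$ with the root of $T$. A *substitution* $\theta$ assigns a context $\theta_x$ to each variable label $x$, and acts by

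$$\varepsilon\theta=\varepsilon,\qquad (tt')\theta=(t\theta)(t'\theta),\qquad b(t)\theta=b(t\theta)\ \ (b\in\Lambda),\qquad x(t)\theta=\theta_x(t\theta).$$

The *language* $L(t)$ is the set of all *instances* $t\theta$. For a finite set $R$ of term trees, let $L(R)=\bigcup_{r\in R}L(r)$. The *size* of $R$ is $\|R\|=\sum_{r\in R}|r|$.

These are the languages of [15], written in bracket notation. Every vertex of $t$ is also a vertex of $t\theta$, so $|t|\le|t\theta|$. Deciding whether $T\in L(t)$ is in NP. The language $L(y)$ consists of all trees other than $\varepsilon$. More generally, if $y$ does not occur in $t$, then

$$T\in L(y(t))\iff\text{the subtree at some non-root vertex of }T\text{ is in }L(t).\tag{1}$$

In all constructions of term trees, except in Theorem 11, variables are renamed so that their labels are distinct.

In the rest of this section, $\Lambda$ is finite. For each $b\in\Lambda$, call the four term trees $b$, $b(y)$, $bz$ and $b(y)z$ *symbols*. Every tree other than $\varepsilon$ arises in exactly one way from a symbol by replacing its variables with trees other than $\varepsilon$. Hence these trees are the ground first-order terms over $4|\Lambda|$ function symbols.

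The *code* of a tree is this term in prefix notation. It lists the edges in preorder. For each edge it records the label, whether the lower end has a child, and whether the lower end has a right sibling. No code is a proper prefix of another.

A term tree is *simple* if it is a linear first-order term over the symbols. Its language is then the set of ground instances of that term. The next lemma is standard (cf. [13]).

**Lemma 1.** Given simple term trees $f$ and $g$, one can compute in polynomial time a set $D(f,g)$ of simple term trees whose language is $L(f)-L(g)$.

*Proof.* If $g$ is a variable, return $\emptyset$. Otherwise, if $f$ is a variable, replace it by each symbol in turn and take the union of the results. If $f$ and $g$ have different head symbols, return $\{f\}$. If $f=\sigma(f_1,\dots,f_k)$ and $g=\sigma(g_1,\dots,g_k)$, return all terms obtained from $f$ by replacing one $f_i$ with a member of $D(f_i,g_i)$. This is correct by linearity. Each symbol of $g$ contributes at most $4|\Lambda|$ terms, each of size $O(|f|+|g|)$. □

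For a prefix $w$ of a code, let $f_w$ be the simple term tree whose prefix notation is $w$ followed by the necessary number of variables. Put $\mathit{Out}(w)=\{\varepsilon\}\cup D(x,f_w)$. A tree lies outside $L(\mathit{Out}(w))$ if and only if it has a code that begins with $w$.

## 3. Learning Model

Let $R_*$ be the target. We assume that it has minimum size among the sets in the class that define its language, and we put $s=\|R_*\|$. We consider the following queries [4].

1. A *membership query* on a tree $T$ asks whether $T\in L(R_*)$.
2. A *subset query* on a set $H$ asks whether $L(H)\subseteq L(R_*)$.
3. A *superset query* on $H$ asks whether $L(H)\supseteq L(R_*)$.
4. An *equivalence query* on $H$ asks whether $L(H)=L(R_*)$.

In the last three, a negative answer comes with a *counterexample* chosen by the teacher. Each of the three also has a *restricted* form, answered only by "yes" or "no". This gives seven query types.

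Algorithms are deterministic, and $H$ must belong to the class being learned. Asking about $H$ takes at least $\max(1,\|H\|)$ steps. A counterexample is supplied as its code, or as the empty string in the case of $\varepsilon$, and is read from left to right. At any moment, $\ell$ denotes the largest size of a counterexample returned so far to an equivalence query. Initially $\ell=1$.

**Definition 3.** An algorithm *exactly identifies a class in polynomial time* if, for every target and all valid answers, it halts with a set $H$ in the class such that $L(H)=L(R_*)$, and at every moment its running time is bounded by a fixed polynomial in $s$ and $\ell$.

This is the time bound of Angluin [3]. Counterexamples to other queries do not count toward $\ell$, because the algorithm can inflate them. For example, a subset query on a large tree outside the target returns that tree.

## 4. Learning Finite Unions over a Finite Alphabet

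Throughout this section, $\Lambda$ is a fixed finite alphabet.

### 4.1 An Overview of the Learning Algorithm

Without compactness, we cannot refine a hypothesis one term tree at a time. Instead, we repeatedly discard a constant fraction of all candidates for the target. This needs three tools.

In Section 4.2, we construct a small set of term trees that matches all large trees and no small tree. Adding it to a superset query confines the query to a finite domain. In Section 4.3, we show that once enough positive examples are known, restricted superset queries decide any problem in PSPACE. In Section 4.4, we show that a suitable union of few candidates forces the teacher to eliminate a third of all candidates. Such a union can be found in polynomial space, and hence by queries.

### 4.2 Excluding Large Trees

To match exactly the trees of size greater than $N$, one needs a separate term tree for each shape of size $N+1$. We show that polynomially many term trees suffice if a polynomial gap is allowed.

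A *stem* is a linear term tree of the form $y(t')$. Let $v$ be a non-root vertex of a tree $T$. We say that $v$ *carries* a stem $t$ if the subtree at $v$, together with the edge above $v$, is in $L(t)$. By (1), we have the following.

- **(C1)** If $v$ carries $t$, then so do its non-root ancestors, and $T\in L(t)$.
- **(C2)** If distinct children $v_1,\dots,v_k$ of $v$, in left-to-right order, carry $t_1,\dots,t_k$, then $v$ carries $y(t_1\cdots t_k)$.

For (C2), split the children of $v$ into $k$ consecutive groups, the $i$-th of which contains $v_i$.

We define three operations on stems. Let $\mathit{Star}_k(t)=y(t\cdots t)$, with $k$ copies of $t$. Let $\mathit{Left}_1(t)=\mathit{Right}_1(t)=t$ and

$$\mathit{Left}_{k+1}(t)=y\bigl(t\ \mathit{Left}_k(t)\bigr),\qquad \mathit{Right}_{k+1}(t)=y\bigl(\mathit{Right}_k(t)\ t\bigr).$$

For $k\ge2$, these three operations are the *brushes of width* $k$. By (1), decreasing $k$ in any of them can only enlarge the resulting language. An *antichain* is a set of vertices none of which is a proper ancestor of another.

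**Lemma 2.** Let the tree $T$ be a branch, and let $Y$ be an antichain of $n\ge2$ vertices carrying a stem $t$. Then there are a brush $\beta$, of some width $k$, and an antichain $Y'$ of vertices carrying $\beta(t)$ such that $n/k^5\le|Y'|<n$.

*Proof.* Let $S$ be the ordered tree formed by $Y$ and the lowest common ancestors of its pairs. It does not contain the root of $T$, and its leaves are the members of $Y$. Each inner vertex $v$ has $d(v)\ge2$ children in $S$, which lie in the subtrees at distinct children of $v$ in $T$. Let $h(v)\ge1$ be the height of $v$ in $S$.

By (C1) and (C2), $v$ carries $\mathit{Star}_{d(v)}(t)$. Next, take a longest downward path from $v$ in $S$. Each of its $h(v)$ inner vertices has a child off the path, and at least $\lceil h(v)/2\rceil$ of them have one on the same side. Applying (C1) and (C2) from the bottom up, we see that $v$ carries $\mathit{Left}_j(t)$ or $\mathit{Right}_j(t)$, where $j=\lceil h(v)/2\rceil+1$. Thus $v$ carries $\beta_v(t)$ for a brush $\beta_v$ of width

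$$k(v)=\max\{d(v),\ \lceil h(v)/2\rceil+1\}.$$

Classify the inner vertices by the pair $(\beta_v,h(v))$. Each class is an antichain with fewer than $n$ members. Since $h(v)\le2(k(v)-1)$, there are at most $6(k-1)$ classes of width $k$. If for every $k$ each class of width $k$ had fewer than $n/k^5$ members, then

$$n\le\sum_v d(v)\le\sum_v k(v)\le 6n\sum_{k\ge2}\frac{k-1}{k^4}\le 6n\Bigl(\frac1{16}+\frac2{81}+\frac1{18}\Bigr)<n.$$

Here we used $\sum_{k\ge4}k^{-3}\le1/18$. Hence some class can serve as $Y'$. □

**Lemma 3.** For $N\ge2$, one can construct in time polynomial in $N$ a set $Z_N\in\mu\mathcal{OTF}_\Lambda$ with the following property. The set $U_N$ of trees outside $L(Z_N)$ contains every tree of size at most $N$ and no tree of size greater than $N^7$.

*Proof.* Let $Z_N$ consist of $x_1\cdots x_N$, of $x_1(x_2(\cdots(x_N)))$, and of all stems $\beta_r(\cdots\beta_1(x))$ in which the widths of the brushes satisfy $N\le k_1\cdots k_r<2N$. Such a stem has $k_1\cdots k_r$ leaves and fewer than $4N$ vertices. The number of sequences of brushes with product of widths below $2N$ is at most

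$$\sum_{r\ge0}\ \sum_{k_1,\dots,k_r\ge2}3^r\Bigl(\frac{2N}{k_1\cdots k_r}\Bigr)^3=(2N)^3\sum_{r\ge0}\Bigl(3\sum_{k\ge2}k^{-3}\Bigr)^r\le24N^3.$$

So $Z_N$ can be constructed in polynomial time. Each member has size greater than $N$, and therefore has no instance of size at most $N$.

Suppose that a branch at the root of a tree $T$ has $n\ge N^5$ leaves. They all carry $x$. Apply Lemma 2 repeatedly until the antichain has one member. The widths obtained have product at least $n^{1/5}\ge N$. Let $j$ be least with $k_1\cdots k_j\ge N$, and put $p=k_1\cdots k_{j-1}<N$. Then $T\in L(\beta_j(\cdots\beta_1(x)))$. This remains true if the width of $\beta_j$ is decreased to $\lceil N/p\rceil\ge2$, which brings the product into $[N,2N)$. Hence $T\in L(Z_N)$.

Thus a tree in $U_N$ has fewer than $N$ branches at its root, fewer than $N^5$ leaves in each, and depth less than $N$. Its size is at most $N^7$. □

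**Lemma 4.** A restricted superset query on $H\cup Z_N$ decides whether $L(R_*)\cap U_N\subseteq L(H)$. If the answer is "no", a tree in $(L(R_*)\cap U_N)-L(H)$ can be found with restricted superset queries in time polynomial in $N$ and $\|H\|$.

*Proof.* The first claim follows from the definition of $U_N$. A query on $H\cup Z_N\cup\{x\}$ tells whether $\varepsilon$ is a tree of the required kind. A query on $H\cup Z_N\cup\mathit{Out}(w)$ tells whether such a tree has a code beginning with $w$. Extend $w$ one symbol at a time. By Lemma 3, a complete code is reached within $N^7$ extensions. □

### 4.3 Computing with Restricted Superset Queries

For $j\ge1$, put $K_j=a(a^j)$ and $\langle j,t\rangle=a(K_j\,t)$. A non-root vertex of a tree has *type* $j$ and *body* $F$ if its subtree is $K_jF$ with $F\ne\varepsilon$.

A *rule* $j\to g\mid g'$, where $g$ and $g'$ are simple, demands that the body of every vertex of type $j$ be in $L(g)\cup L(g')$. We write $j\to g$ if $g=g'$. For a set $\mathcal R$ of rules, let $\mathit{Bad}(\mathcal R)$ consist of $D(x,\langle1,x\rangle)$ and, for each rule, all term trees

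$$y(K_j\,d)\qquad\text{with } d\in D(e,g')\text{ for some } e\in D(x,g).$$

This is a set of linear term trees, computable in polynomial time. By (1), a tree other than $\varepsilon$ lies outside its language if and only if it has the form $\langle1,F\rangle$ with $F\neq\varepsilon$ and obeys all the rules.

We use the fact that deciding the truth of a prenex quantified Boolean formula with a CNF matrix is PSPACE-complete under polynomial time many-one reductions [18]. Representing strategies by trees is a familiar device, for example in the study of XPath satisfiability [9].

**Lemma 5.** From such a formula $\varphi$, one can compute in polynomial time a set $B_\varphi\in\mu\mathcal{OTF}_\Lambda$, not containing $\varepsilon$, such that $\varphi$ is true if and only if some tree $C\ne\varepsilon$ lies outside $L(B_\varphi)$.

*Proof.* Let $\varphi=Q_1\xi_1\cdots Q_n\xi_n\,\psi$. We may assume that each clause is nonempty and mentions no Boolean variable twice. Type $2i+b$ will stand for the choice $\xi_i=b$. For $0\le i<n$ and each positive $j\in\{2i,2i+1\}$, let $\mathcal R$ contain the rule

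$$j\to\langle2i+2,x\rangle\langle2i+3,y\rangle\quad\text{if }Q_{i+1}=\forall,$$

$$j\to\langle2i+2,x\rangle\mid\langle2i+3,x\rangle\quad\text{if }Q_{i+1}=\exists.$$

Consider a clause that is falsified exactly when $\xi_{i_1}=b_1,\dots,\xi_{i_r}=b_r$, where $i_1<\dots<i_r$. Put $j_h=2i_h+b_h$, and associate with the clause the term tree

$$y_1\bigl(K_{j_1}\,y_2(K_{j_2}\cdots y_r(K_{j_r}\,y_{r+1})\cdots)\bigr).$$

By (1), it matches a tree if and only if the tree has vertices of types $j_1,\dots,j_r$, each of which, after the first, is a non-root vertex of the body of the preceding one. Let $B_\varphi$ consist of $\mathit{Bad}(\mathcal R)$ and the term trees of all clauses.

Suppose that $C\ne\varepsilon$ lies outside $L(B_\varphi)$. Start at the child of the root, which has type 1, and follow the rules. We obtain a strategy for the existential player, with both choices present at each universal move. No play falsifies a clause, since the term tree of that clause would match $C$. Hence $\varphi$ is true.

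Conversely, let $\varphi$ be true. Build $C$ from a winning strategy according to the rules, giving the body $a$ to the vertices of types $2n$ and $2n+1$. The non-root vertices of the tags $K_j$ and of these last bodies have no type. So $C$ obeys the rules, and every chain of typed vertices lies on one play. Therefore no clause term tree matches $C$. □

A superset query tests only trees in the unknown target. We therefore place $C$ inside a variable of the target.

**Lemma 6.** There is a procedure which, given $\varphi$ and a finite set $P$ of trees, asks restricted superset queries on sets in $\mu\mathcal{OTF}_\Lambda$ and halts in time polynomial in $|\varphi|+\|P\|$. If $P\subseteq L(R_*)$ and $|P|>s$, it correctly decides whether $\varphi$ is true.

*Proof.* Let $\sigma$ be the symbol $a(y)z$, and let $w$ be a proper prefix of the code of a tree in $P$. Write $f_{w\sigma}[d]$ for the result of changing $a(y)$ to $a(d)$ in the last symbol $\sigma$ of $f_{w\sigma}$. Put

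$$H_w=\mathit{Out}(w\sigma)\cup\{f_{w\sigma}[d]\mid d\in B_\varphi\}.$$

A tree lies outside $L(H_w)$ if and only if its code begins with $w\sigma$ followed by the code of a tree outside $L(B_\varphi)$. The procedure asks about every $H_w$. It declares $\varphi$ true if some answer is "no".

If $\varphi$ is false, every $L(H_w)$ contains all trees, so all answers are "yes".

Suppose that $\varphi$ is true, and take $C$ from Lemma 5. Since $|P|>s\ge|R_*|$, some $T\in P$ is an instance of a member $r\in R_*$ that has a variable. Consider the edges of $r$ that precede its first variable in preorder. They are the first edges of every instance of $r$. Substitution erases nothing, so they have the same symbols in every instance. These symbols form a proper prefix $w$ of the code of $T$.

Now substitute the context $a(C)\,a(\square)$ for every variable label of $r$. The code of the resulting tree begins with $w\sigma$ followed by the code of $C$. This tree is in $L(R_*)-L(H_w)$, so the answer for $H_w$ is "no". □

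### 4.4 Choosing a Hypothesis

The next lemma replaces the majority vote of the halving algorithm [4] by a union. It is in the spirit of the result of [8] on DNF formulas.

Let $U$ be a nonempty finite set of trees, let $V$ be a nonempty finite subset of $\mathcal{OTF}_\Lambda$, and let $k>\log_2|U|$ be an integer. A tree in $U$ is *frequent* if it lies in $L(R)$ for more than two thirds of the sets $R\in V$. A *cover* is a union $H$ of at most $k$ members of $V$ such that $L(H)$ contains all frequent trees. A cover is *optimal* if it minimizes $|L(H)\cap U|$.

**Lemma 7.** A cover exists. If $H$ is an optimal cover and $T\in L(H)\cap U$, then fewer than two thirds of the sets $R\in V$ satisfy $L(R)\cap U\subseteq L(H)-\{T\}$.

*Proof.* Let $V'\subseteq V$ satisfy $|V'|\ge\frac23|V|$. A frequent tree is missed by fewer than $|V|/3\le|V'|/2$ members of $V'$. By averaging, for any set of frequent trees, some member of $V'$ matches at least half of them. Choosing such members at most $k$ times, we obtain a cover made of members of $V'$.

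Taking $V'=V$ proves the first claim. If the second claim failed, we could take for $V'$ the sets that satisfy the inclusion. The resulting cover $H'$ would satisfy $L(H')\cap U\subseteq(L(H)\cap U)-\{T\}$, contradicting optimality. □

### 4.5 Main Theorem

Algorithm *LEARN_FINITE* is shown in **Fig. 1**. It keeps a list $\mathit{Log}$ of conditions on an unknown set $R$. Numerical parameters are written in unary.

```
Algorithm LEARN_FINITE
Output: a set of minimum size whose language is L(R*);
begin
 1  P := ∅;  Log := the empty list;
 2  for i := 1, 2, 3, ... do begin
 3    if Equiv(P) = "yes" then output P and halt
 4    else add the counterexample to P;
 5    N := the least power of two with N ≥ max(2, i, ℓ);
 6    H := COVER(N, Log);
 7    if rSup(H ∪ Z_N) = "no" then
 8      find T in (L(R*) ∩ U_N) − L(H) and record "T ∈ L(R)"
 9    else begin
10      record "L(R) ∩ U_N ⊆ L(H)";
11      if Equiv(H) = "yes" then record "L(H) ∩ U_N ⊆ L(R)"
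12      else record "T ∈ L(R) △ L(H)" for the counterexample T
13    end;
14    H' := SMALLEST(i, Log);
15    if Equiv(H') = "yes" then output H' and halt
16    else record "T ∈ L(R) △ L(H')" for the counterexample T
17  end
end.
```

**Fig. 1** Algorithm *LEARN_FINITE*. Equiv and rSup denote equivalence and restricted superset queries, and △ denotes symmetric difference. To record a condition is to append it to *Log*.

Let $\mathcal C_M$ be the collection of sets in the class being learned that have size at most $M$ and use only the variable labels $x_1,\dots,x_M$. Then $\log|\mathcal C_M|=O(M\log M)$ for $M\geq 2$. The algorithm uses two functions.

- $\mathit{COVER}(N,\mathit{Log})$. Let $M$ be the least power of two with $2\le M\le N$ such that some member of $\mathcal C_M$ satisfies $\mathit{Log}$, and let $V$ consist of all such members. The value is an optimal cover for $V$ and $U_N$, with $k=N^7\lceil\log_2(4|\Lambda|+1)\rceil+1>\log_2|U_N|$.
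- $\mathit{SMALLEST}(i,\mathit{Log})$. The value is a member of $\mathcal C_{i-1}$ of least size that satisfies $\mathit{Log}$.

Ties are broken lexicographically, and the value is $\emptyset$ if there is no candidate.

Both functions are computable in polynomial space. Indeed, candidates, lists of $k$ candidates and trees in $U_N$ have descriptions of polynomial length, so they can be enumerated and counted, and matching is in NP. The values can be encoded by strings whose length is a fixed polynomial in $N$. Each bit of such a string is a PSPACE predicate of the arguments.

The algorithm reduces each bit to a quantified Boolean formula and evaluates the formula by Lemma 6, with the current $P$. While $|P|\le s$, the result may be wrong. If it does not encode a list of at most $k$ members of $\mathcal C_N$ in line 6, or a member of $\mathcal C_{i-1}$ in line 14, the algorithm uses $\emptyset$ instead.

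**Theorem 8.** Let $\Lambda$ be any nonempty finite alphabet. Algorithm *LEARN_FINITE* exactly identifies $\mathcal{OTF}_\Lambda$ in polynomial time, using restricted superset queries and $O(s\log(s+1)+\log\ell+1)$ equivalence queries. Its output has minimum size among all sets that define $L(R_*)$. The same holds for $\mu\mathcal{OTF}_\Lambda$, with linear queries and with minimum size taken among linear sets.

*Proof.* Call an iteration of the loop a *round*. By induction, after line 4 of round $i$, the set $P$ consists of $i$ trees in $L(R_*)$. Hence both functions are evaluated correctly when $i>s$. Every recorded condition follows from actual answers of the teacher. So $R_*$ satisfies $\mathit{Log}$ at all times, including the first $s$ rounds.

*The output.* Every output has been confirmed by an equivalence query. If it is produced in line 3, then $L(R_*)$ is finite. In that case $R_*$ has no variables, and $R_*=P$. If it is produced in line 15, then $s\le\|H'\|<i$. So line 14 was evaluated correctly, and $\|H'\|=s$.

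*Termination.* In each round $i>s$, the set $H'$ satisfies $\mathit{Log}$ and has size at most $s$. Unless the algorithm halts, line 16 excludes its language permanently. There are only finitely many such languages.

*The number of rounds.* Call a round *long* if the counterexample in line 12 or line 16 has size greater than $N$. The values of $N$ in long rounds are distinct powers of two in $[2,\ell)$. Hence at any moment there have been at most $\log_2\ell$ long rounds.

Consider a completed round $i>s$ that is not long, and let $M$ and $V$ be as in line 6. They exist because $R_*$ satisfies $\mathit{Log}$, and $M\le\max(2,2s)$. We claim that at most two thirds of $V$ satisfy $\mathit{Log}$ after the round. There are three cases.

(i) The answer in line 7 is "no". The tree $T$ found by Lemma 4 lies in $U_N-L(H)$, so it is not frequent. The claim follows.

(ii) The answer in line 7 is "yes", and line 11 gives a counterexample $T$. Since $|T|\le N$, we have $T\in U_N$. Since $L(R_*)\cap U_N\subseteq L(H)$, we have $T\in L(H)-L(R_*)$. The conditions of lines 10 and 12 together say that $L(R)\cap U_N\subseteq L(H)-\{T\}$. The claim follows from Lemma 7.

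(iii) Both answers are "yes". By lines 10 and 11, the set $H'$ agrees with $R_*$ on $U_N$. Then the algorithm halts in line 15 or the round is long. So this case does not occur.

The value $M$ never decreases, and $V$ only loses members while $M$ is unchanged. Thus each value of $M$ accounts for $O(M\log M)$ rounds of this kind. Summing over powers of two, the number of rounds up to any moment is $O(s\log(s+1)+\log\ell+1)$. Each round asks at most three equivalence queries.

*Time.* In round $i$ we have $N\le2\max(i,\ell)$ and $\|P\|\le i\ell$. The list $\mathit{Log}$ has at most $3i$ entries, each of length polynomial in $N$ and $\ell$. By Lemmas 3, 4 and 6, the round takes time polynomial in $i$ and $\ell$.

Finally, all auxiliary term trees in Lemmas 3, 4 and 6 are linear. So if the candidates are linear, then all queries are linear. □

### 4.6 Finite Unions of String Patterns

Let $\Lambda$ contain the letters 0 and 1. A *string pattern* is a possibly empty word over $\Lambda$ and the variable labels. Its size is its length plus one. Its language is obtained by substituting words consistently for the variables. The words must be nonempty in the *non-erasing* semantics and may be empty in the *erasing* semantics. The learning model is as before.

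We need counterparts of Lemmas 3, 4 and 6. For a nonempty word $v$, let $\mathit{Out}(v)$ contain every proper prefix $v'$ of $v$, together with the patterns $v'b$ and $v'by$ for each $b\in\Lambda$ such that $v'b$ is not a prefix of $v$. It matches exactly the words that do not begin with $v$.

Take $Z_N=\{x_1\cdots x_N\}$ in the non-erasing case, and $Z_N=\{y_0by_1\cdots by_N\mid b\in\Lambda\}$ in the erasing case. Then $U_N$ contains all words of size at most $N$, and only words of length less than $|\Lambda|N$. The search of Lemma 4 extends a prefix letter by letter. When no extension succeeds, the prefix itself is the required word.

For Lemma 6, we let patterns match incorrect computations, as in the undecidability proof of Jiang et al. [12]. Here the construction must also tolerate the unknown constants and repetitions of the target.

**Lemma 9.** In either semantics, every fixed problem in PSPACE has a procedure that uses restricted superset queries, runs in time polynomial in the input length and $\|P\|$, and is correct whenever $P\subseteq L(R_*)$ and $|P|>s$.

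*Proof.* Consider the following problem. We are given a finite set $\Gamma$, a map $f:\Gamma^3\to\Gamma\cup\{\top\}$ with $\top\notin\Gamma$, and $c_1,\dots,c_n\in\Gamma$ with $n\ge4$. The sequence is continued by $c_{t+n}=f(c_t,c_{t+1},c_{t+2})$ until $\top$ appears. Does $\top$ appear?

This problem is PSPACE-hard. To see this, write the successive configurations of a deterministic space-bounded Turing machine one after another, each with $n-2$ cells and preceded by a separator. Let $f$ be the local transition rule, with value $\top$ when the machine accepts.

Take four new markers $A,B,A',B'$. Give each element $\gamma$ of $\Gamma\cup\{\top,A,B,A',B'\}$ its own number $j(\gamma)\ge0$, numbering consecutively. Its *codeword* is $[\gamma]=10^{|P|+j(\gamma)}1$. No codeword is a prefix of another. Extend $[\cdot]$ to words by concatenation, and put

$$h=\Bigl(\prod_{\gamma\in\Gamma}[A\gamma BA'\gamma B']\Bigr)^{2n}.$$

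For each prefix $u$ of a word in $P$, define

$$\pi_u=u\,y_3\prod_{i=4}^{n}\bigl([A]\,z_i\,[BA']\,z_i\,[B']\,y_i\bigr).$$

Let $H_u$ consist of $\mathit{Out}(uh[c_1\cdots c_n])$ and all *error patterns*

$$\pi_u\,[\gamma_1\gamma_2\gamma_3]\,z_4\cdots z_n\,d,\qquad \gamma_1,\gamma_2,\gamma_3\in\Gamma,\quad d\in\mathit{Out}([f(\gamma_1,\gamma_2,\gamma_3)]).$$

Each $z_i$ occurs three times in an error pattern, and every other variable occurs once. We claim that $\top$ appears if and only if the restricted superset query on some $H_u$ is answered "no".

Suppose that a word $w$ lies outside $L(H_u)$. It begins with $uh[c_1\cdots c_n]$. Assume that it begins with $uh[c_1\cdots c_{t+n-1}]$ and that none of these $c_j$ is $\top$. The pattern $\pi_u$ matches $uh[c_1\cdots c_{t-1}]$ with $z_i=[c_{t+i-1}]$ and all $y_i$ nonempty: for $z_i$, use the $(2i-2)$-th repetition in $h$. Since no error pattern matches $w$, the word continues with $[c_{t+n}]$. As $w$ is finite, $\top$ appears.

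Conversely, suppose that $c_m=\top$. Some word in $P$ is an instance of a pattern $p\in R_*$ that has a variable. The part $u$ of $p$ before its first variable is a prefix of that word. Substitute $W=h[c_1\cdots c_m]$ for every variable of $p$, and call the result $w$. Then $w\in L(R_*)$, and $w$ begins with $uh[c_1\cdots c_n]$. The constant parts of $p$ are shorter than $|P|$, and $W$ begins and ends with 1. Hence every occurrence of a codeword in $w$ is one of the codewords that make up a copy of $W$.

Suppose that an error pattern matches $w$, and let $\zeta$ be the value of $z_i$. Since $[A]\zeta[B]$ occurs in $w$, either $\zeta=[\gamma]$ or $\zeta$ begins with $[\gamma B]$, for some $\gamma\in\Gamma$. Since $[A']\zeta[B']$ occurs, either $\zeta=[\gamma']$ or $\zeta$ begins with $[\gamma'B']$, for some $\gamma'\in\Gamma$. These statements are compatible only if $\zeta=[\gamma]$.

Therefore $[\gamma_1\gamma_2\gamma_3]z_4\cdots z_n$ is mapped to $n$ adjacent codewords of elements of $\Gamma$. Inside $h$, each such codeword is followed by a marker. So these codewords are $[c_t\cdots c_{t+n-1}]$ in one copy of $W$, with $t+n\le m$. They are followed by $[c_{t+n}]=[f(\gamma_1,\gamma_2,\gamma_3)]$, which contradicts the choice of $d$. Thus $w\notin L(H_u)$. □

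The proof of Theorem 8 used only three further facts about term trees: matching is in NP, $\log|\mathcal C_M|=O(M\log M)$, and a pattern with a variable has an infinite language. All three hold for string patterns. Taking for $k$ a polynomial in $N$ that exceeds $\log_2|U_N|$, we obtain the following.

**Theorem 10.** Over every finite alphabet with at least two letters, finite unions of non-erasing pattern languages are exactly identifiable in polynomial time from restricted superset and equivalence queries. So are finite unions of erasing pattern languages. In both cases the output has minimum size.

## 5. Hardness Results on Learnability

We first show that superset queries cannot be replaced by the other types. The adversary follows the method of approximate fingerprints [5].

**Theorem 11.** Let $\Lambda$ be any nonempty alphabet, finite or infinite, and let $n\ge3$. Consider an algorithm that exactly identifies $\mathcal{OTF}_\Lambda$ from membership, subset and equivalence queries, restricted or not. There are a target consisting of one term tree of size $3n^2+1$ and valid answers such that, after $2^{n-2}$ steps, the algorithm has not halted and $\ell\le12n^2+1$.

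*Proof.* For a matrix $u\in\{0,1\}^{n\times n}$, let $t_u=t_{11}t_{12}\cdots t_{nn}$, where

$$t_{ij}=a(x_i(a))\ \text{ if }u_{ij}=0,\qquad t_{ij}=a(a(x_i))\ \text{ if }u_{ij}=1.$$

Thus $x_i$ occurs in all $n$ branches of row $i$. Let $E$ be the set of trees with $n^2$ branches in which, for each $i$, the branches of row $i$ are $a$-labeled paths of a common length at least 3. Then $E\subseteq L(t_u)$ for every $u$.

We claim that a tree $T\notin E$ lies in $L(t_u)$ for at most a fraction $2^{1-n}$ of the matrices $u$. We may assume that $T=a(F_{11})\cdots a(F_{nn})$. Fix a row $i$ that violates the definition of $E$. Suppose that $T=t_u\theta$, and put $g=\theta_{x_i}$. Then $F_{ij}=g(a)$ if $u_{ij}=0$, and $F_{ij}=a(g(\varepsilon))$ if $u_{ij}=1$.

If $g(a)=a(g(\varepsilon))$, then either $g=a(\square)$, or $g=a(g')$ for a smaller context $g'$ that satisfies the same equation. By induction, $g$ is an $a$-labeled path, contrary to the choice of $i$. So the two trees differ, and $u_{ij}=u_{ij'}$ holds if and only if $F_{ij}=F_{ij'}$. Thus $T$ determines row $i$ of $u$ up to complementation. This proves the claim.

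The adversary answers membership and subset queries as if the target language were $E$. For equivalence queries, it uses the set $E_0$ of the $2^n$ trees in $E$ whose branches all have length 3 or 4. Let $H$ be a hypothesis with fewer than $2^n$ members. If $L(H)$ misses a tree in $E_0$, the adversary returns that tree.

Otherwise some $q\in H$ matches two trees in $E_0$. So $q$ has a variable and at most $4n^2$ edges. Substitute $a(a\,a(\square))$ for all its variable labels. The resulting tree has size at most $12n^2+1$. It has a non-root vertex with two children, so it lies in $L(H)-E$. The adversary returns it. Restricted queries receive the same answers without counterexamples.

By the claim, each answer is valid for all but a fraction $2^{1-n}$ of the targets $\{t_u\}$. In $2^{n-2}$ steps, the algorithm asks at most $2^{n-2}$ queries and writes only sets with fewer than $2^n$ members. Hence all answers are valid for at least half of the targets. If the algorithm outputs a set within this time, the rule for equivalence queries shows that the output is correct for at most a fraction $2^{1-n}<1/2$ of the targets. So it cannot have halted. □

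Next we show that over a finite alphabet the dependence on $\ell$ in Theorem 8 cannot be removed, and that the queries used in [15] no longer suffice.

**Theorem 12.** Let $\Lambda$ be any nonempty finite alphabet, and let $n\ge2$. There are $4^n$ targets in $\mu\mathcal{OTF}_\Lambda$, of size polynomial in $n$, for which the following statements hold, even if queries may use arbitrary sets in $\mathcal{OTF}_\Lambda$.

1. An algorithm that identifies these targets using all seven query types takes more than $2^{n-2}$ steps in the worst case.
2. An algorithm that identifies them using only superset, membership and restricted equivalence queries asks more than $2^{n-1}$ queries in the worst case.

*Proof.* *The targets.* Let $\mathcal R$ consist of the rules $j\to\langle j+1,x\rangle\langle j+1,y\rangle$ for $1\le j\le2n$ and the rule $2n+1\to a\mid aa$. In a tree $\langle1,F\rangle$ with $F\ne\varepsilon$ that obeys $\mathcal R$, the typed vertices form a complete binary tree.

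Call the vertices of type $2n+1$ *cells*. A cell is *marked* if its body is $aa$. Call the subtrees at the vertices of type $n+1$ *blocks*. Each cell has an address $u=u'u''$ with $u',u''\in\{0,1\}^n$, where $u'$ is the address of its block.

Let $B$ consist of $\varepsilon$, the members of $\mathit{Bad}(\mathcal R)$, and the term trees

$$y\bigl(K_j\ z(K_{2n+1}aa)\ z'(K_{2n+1}aa)\bigr),\qquad n+1\le j\le2n.$$

The set $G$ of trees outside $L(B)$ consists of the trees just described that have at most one marked cell in each block.

For $u\in\{0,1\}^{2n}$, put $p_{2n+1}=\langle2n+1,a\rangle$. For $j=2n,\dots,1$, put

$$p_j=\bigl\langle j,\ p_{j+1}\langle j+1,x\rangle\bigr\rangle\ \text{ if }u_j=0,\qquad p_j=\bigl\langle j,\ \langle j+1,x\rangle p_{j+1}\bigr\rangle\ \text{ if }u_j=1.$$

Let $R_u=B\cup\{p_1\}$. The complement of $L(R_u)$ is the set $G_u$ of trees in $G$ whose cell $u$ is marked. The sets $G_u$ are distinct, and any tree lies in $G_u$ for at most a fraction $2^{-n}$ of the addresses $u$.

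*Claim.* Let $q$ be a term tree and $T\in L(q)\cap G$. For all but a fraction $2|q|2^{-n}$ of the addresses $u$, there is a tree $T^u\in L(q)\cap G_u$ whose code agrees with that of $T$ in the first $2^n$ symbols.

To prove the claim, write $T=q\theta$. Call a block *free* if it contains no vertex of $q$. At most $|q|$ blocks are not free. A free block lies inside one copy of some context $\theta_x$. It is the subtree of $\theta_x$ at a non-root vertex $v$, and it does not contain $\square$. In every other copy of $\theta_x$, the subtree at $v$ is the same tree, so it is also a free block. This divides the free blocks into classes of at most $|q|$ members.

Suppose that block $u'$ is free and that its class does not contain the leftmost block. This excludes at most $2|q|$ values of $u'$. In the corresponding context $\theta_x$, replace the subtree at $v$ by the block whose only marked cell is $u''$. The new instance $T^u$ of $q$ is in $G_u$. The leftmost block is unchanged and has more than $2^n$ edges. This proves the claim.

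*The adversary.* For a set $H$, call a tree outside $L(H)$ a *positive witness*, and a tree in $L(H)\cap G$ a *negative witness*. Since $G\ne\emptyset$, every $H$ has a witness of some kind. Define a reference run by the following answers.

- A membership query receives "yes".
- A superset query receives a positive witness, or "yes" if there is none.
- A subset query receives a negative witness, or "yes" if there is none.
- An equivalence query receives a witness of either kind.
- A restricted query receives the same answer without the witness.

The "yes" answers to subset and superset queries are valid for every $R_u$. A membership answer on $T$, or a positive witness $T$, is valid unless $T\in G_u$. By the claim, for all but a fraction $2\|H\|2^{-n}$ of the addresses, a negative witness $T$ can be replaced by a valid counterexample $T^u$. The algorithm cannot notice this replacement within $2^{n-2}$ steps.

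Summing over the queries, for at least half of the targets there is a valid run whose first $2^{n-2}$ steps agree with the reference run. These targets have distinct languages, so the algorithm cannot halt within these steps. This proves statement 1.

For statement 2, the answer "no" to a restricted equivalence query is invalid for at most one target. So each permitted query excludes at most a fraction $2^{-n}$ of the targets, whatever its size. After $2^{n-1}$ queries, at least half of the targets remain. □

**Corollary 13.** For every nonempty finite $\Lambda$, a collection of the seven query types suffices to identify $\mathcal{OTF}_\Lambda$ in polynomial time if and only if it contains equivalence queries and either superset or restricted superset queries. For every nonempty $\Lambda$, finite or infinite, superset and equivalence queries suffice, and no collection without a superset type does.

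*Proof.* Sufficiency for finite $\Lambda$ is Theorem 8. For infinite $\Lambda$, it follows from Theorem 9 of [15], which states that superset and restricted equivalence queries identify $\mathcal{OTF}_\Lambda$ in polynomial time. A superset type is necessary by Theorem 11. Without equivalence queries, $\ell=1$ throughout the run, so Theorem 12 excludes polynomial time for finite $\Lambda$. □

The case of subset and superset queries together depends on the convention in Definition 3. With counterexamples, these two queries simulate an equivalence query. If those counterexamples are counted toward $\ell$, then Theorem 8 shows that the pair suffices.

## 6. Conclusions

We have shown that finite unions of term trees with repeated variables can be learned in polynomial time without compactness. Over every finite alphabet, restricted superset and equivalence queries yield a union of minimum size. The same holds for linear term trees and, over two or more letters, for erasing and non-erasing string patterns. For $\mathcal{OTF}_\Lambda$, neither kind of query can be dropped.

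The algorithm determines what is possible in the model and is not meant for practical use. Its polynomial has high degree, and it makes the teacher solve PSPACE-hard problems. It would be interesting to know how much of this work can be avoided. We also leave open whether restricted superset and equivalence queries suffice over an infinite alphabet, where Lemma 1 is not available.
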